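\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cyc}{\sum_{\rm cyc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Nash Equilibrium in Three-Player Matching $m$-Action Games:\\
A Short Proof by Imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few three-player games have a complete description of their Nash equilibria. Fujimoto, Ariu, and Abe gave one for a matching game with cyclic dominance, through a long case analysis. This study gives a short, self-contained proof of their theorem. We add up what the three players would gain if each unilaterally copied the strategy of the player it beats. By one identity and the AM--GM inequality, this total is positive unless the three strategies coincide. The symmetric equilibria are then read off from one quadratic function. The proof uses only two of the four original assumptions on the scores, and it shows that approximate equilibria are approximately symmetric. It also supplies the equilibria that the original statement omits at degenerate parameters.
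\end{abstract}

\section{Introduction}
When a finite game looks the same to every player, it has a symmetric Nash equilibrium~\cite{nash}; see~\cite{plan} for a study of such games, including those with only rotational symmetry. Asymmetric equilibria may exist as well. Finding all the equilibria therefore splits into two tasks: deciding whether there are asymmetric ones, and listing the symmetric ones~\cite{hefti}.

Fujimoto, Ariu, and Abe~\cite{faa} carried out both tasks for their Three-Player Matching $m$-Action ($m$-3MA) game. Their main theorem~\cite[Thm.~1]{faa} states that every equilibrium is symmetric and lists the equilibrium strategies. To prove symmetry, they derive fifteen implications from orderings of the players' probabilities to orderings of their payoffs, and combine them in two arguments by contradiction. To obtain the list, they divide the parameters into nine cases and examine the interior and the boundary of the simplex separately. We know of no other proof.

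This study replaces the whole symmetry argument with a single inequality, whose proof has no cases. The inequality bounds from below a sum of gains from unilateral deviations. Such sums go back to Nikaid\^o and Isoda~\cite{ni}, and deviations with a nonnegative total gain also underlie Myerson's dual reduction~\cite{myerson,viossat}. What is new here is the choice of deviation, namely imitation along the cycle, and the identity that reveals its sign. For the list of strategies, we keep the idea of~\cite{faa} that a quadratic function takes each value at most twice, but we treat all supports at once. The result is the full theorem, under weaker assumptions and with a necessary correction at degenerate parameters (Sec.~\ref{sec_Comparison}). The proof relies on none of the cited results.

\section{Preliminary}
We recall the $m$-3MA game~\cite{faa}. Each of the players X, Y, and Z picks one of $m\ge2$ actions. X beats Y, Y beats Z, and Z beats X. If exactly two players pick the same action, the winner between them scores $a$ and the loser scores $b$. A player who is alone on an action scores $c$. If all three pick the same action, each scores $\epsilon$. The assumptions in~\cite{faa} are $b<c<a$ and $b<\epsilon<a$. We assume only
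\begin{align}
  \mu:=\min\{\epsilon-b,\ a-c\}>0. \label{mu}
\end{align}

Let $\bs{x},\bs{y},\bs{z}\in\Delta^{m-1}$ be the mixed strategies, and write $\bar t:=1-t$. The expected payoffs of X, Y, and Z are $u(\bs{x},\bs{y},\bs{z})$, $u(\bs{y},\bs{z},\bs{x})$, and $u(\bs{z},\bs{x},\bs{y})$, where
\begin{align}
  u(\bs{x},\bs{y},\bs{z})=\sum_i x_i f(y_i,z_i),\qquad
  f(y,z):=\epsilon yz+ay\bar z+b\bar yz+c\bar y\bar z. \label{payoff}
\end{align}
As in~\cite{faa}, we put $\alpha:=\epsilon-c$ and $\gamma:=a+b-2c$. Cyclic sums are written
$\cyc F(x,y,z):=F(x,y,z)+F(y,z,x)+F(z,x,y)$, and $\|\cdot\|$ is the Euclidean norm.

\section{Nash Equilibrium}
A profile $(\bs{x},\bs{y},\bs{z})$ is a Nash equilibrium if no player gains by changing strategy unilaterally. Sec.~\ref{sec_Full} states the classification, and Sec.~\ref{sec_Comparison} compares it with the original statement.

\subsection{Full Analysis}\label{sec_Full}
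Two families of strategies appear. Throughout, $n\in\{1,\dots,m\}$ is the number of positive entries of a strategy.

The \emph{uniform} family $\U_n$ consists of the strategies that are uniform on some $n$ actions. Thus $\U_1$ is the set of pure strategies, and $\U_m=\{\bs{1}/m\}$.

The \emph{double-roots} family $\D_n$ is needed only when $\gamma\ne0$ and $\alpha\gamma\le0$. In that case, put
\[
  r:=1-\frac{\alpha}{\gamma}\ge1,\qquad
  x_{\rm ext}:=\frac{1}{2r}=\frac{\gamma}{2(\gamma-\alpha)}.
\]
Then $\D_n$ consists of the strategies whose $n$ positive entries take exactly two values, with these two values adding up to $1/r$.

To list $\D_n$, write the values as $x_{\rm ext}\pm\delta$ with $\lambda:=\delta/x_{\rm ext}\in(0,1)$, and let the larger one occur $k$ times, $1\le k<n$. The entries sum to one if and only if $(n-2k)\delta=nx_{\rm ext}-1$, that is, $r=\lambda k+(1-\lambda)n/2$. Hence, up to permutation, the members of $\D_n$ are given by
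\begin{align}
  &\delta=\frac{nx_{\rm ext}-1}{n-2k}
    &&\text{if $r$ lies strictly between $k$ and $n/2$},\label{isolated}\\
  &\delta\in(0,x_{\rm ext})\text{ arbitrary}
    &&\text{if $r=k=n/2$}.\label{continuum}
\end{align}

\begin{theorem}[All Nash equilibria]\label{thm_Nash}
Assume~\eqref{mu}. The Nash equilibria of $m$-3MA are exactly the profiles $(\bs{x},\bs{x},\bs{x})$ with $\bs{x}$ in the following set:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{rll}
  \textup{(i)}   & \alpha=\gamma=0       &\Rightarrow\ \Delta^{m-1},\\
  \textup{(ii)}  & \alpha<0,\ \gamma\le0 &\Rightarrow\ \U_m,\\
  \textup{(iii)} & \alpha\ge0>\gamma     &\Rightarrow\ \U_m\cup\bigcup_{n\le r}\U_n\cup\D_m,\\
  \textup{(iv)}  & \alpha>0,\ \gamma\ge0 &\Rightarrow\ \bigcup_{n}\U_n,\\
  \textup{(v)}   & \gamma>0\ge\alpha     &\Rightarrow\ \U_m\cup\bigcup_{n\ge r}\U_n\cup\bigcup_{n}\D_n.
\end{array}
\]
\end{theorem}

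The five rows partition the $(\alpha,\gamma)$-plane. Appendix~\ref{app} contains the whole proof.

\medskip\noindent
\textsc{Proof Sketch}. Step 1 (Lemma~\ref{lem_Imitation}): Add up X's gain from switching to $\bs{y}$, Y's gain from switching to $\bs{z}$, and Z's gain from switching to $\bs{x}$. The total is a positive combination of expressions $x^2y+y^2z+z^2x-3xyz$. These are nonnegative, and they all vanish only if $\bs{x}=\bs{y}=\bs{z}$. Step 2: At a symmetric profile, an action played with probability $t$ pays $c+t(\alpha t+\gamma\bar t)$. Equal payoffs on the support lead to $\U_n$ or $\D_n$. If some action is unused, the common payoff must also be at least $c$. \qed

\subsection{Comparison and Interpretation}\label{sec_Comparison}
In the notation of~\cite{faa}, $\U_1=\mathcal{N}_{\rm P}(m)$, $\U_m=\mathcal{N}_{\rm U}(m)$, and $\U_n={\rm Proj}^{-1}(\mathcal{N}_{\rm U}(n))$ for $1<n<m$. The ranges $A^{(-)}$ and $A^{(+)}$ there correspond to $n\le r$ and $n\ge r$. The set $\mathcal{N}_{\rm DR}(n)$ consists of the strategies~\eqref{isolated}, with the endpoint $k=r$ also allowed. That endpoint has $\delta=x_{\rm ext}$ and belongs to $\U_r$, which rows (iii) and (v) already contain.

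Thm.~\ref{thm_Nash} therefore gives the same sets as~\cite[Thm.~1]{faa}, with two exceptions. First, the original places the parameters $\alpha=0\ne\gamma$ in rows (ii) and (iv). Second, it does not define $\mathcal{N}_{\rm DR}(n)$ for $x_{\rm ext}=1/n$, and so it omits the continua~\eqref{continuum}. In both situations, every strategy in the original list is an equilibrium strategy, but the list is incomplete. The examples below satisfy all the assumptions of~\cite{faa} and are missing from that list. The last column shows directly that each is an equilibrium.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
  (a,b,c,\epsilon) & (\alpha,\gamma) & \bs{x}=\bs{y}=\bs{z} & \text{payoffs of the actions}\\ \hline
  (1,-2,0,0)  & (0,-1) & (1,0,0) & (0,0,0)\\
  (2,-1,0,0)  & (0,1)  & (\frac23,\frac13,0) & (\frac29,\frac29,0)\\
  (3,-2,0,-1) & (-1,1) & (\frac13,\frac13,\frac16,\frac16) & (\frac19,\frac19,\frac19,\frac19)
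\end{array}
\]

The qualitative conclusions of~\cite[Cor.~1]{faa} are unaffected, and player symmetry now holds in a quantitative form.

\begin{corollary}[Properties of exact and approximate equilibria]
Under~\eqref{mu}, the following hold.
\begin{itemize}
\item {\bf (Player symmetry)} If no player can gain more than $\eta\ge0$ by deviating from $(\bs{x},\bs{y},\bs{z})$, then $\cyc\|\bs{x}-\bs{y}\|^2\le6\eta/\mu$.
\item {\bf (Basic equilibria)} The strategy $\bs{1}/m$ always gives an equilibrium. The pure strategies do so exactly when $\alpha\ge0$. Every strategy does so when $\alpha=\gamma=0$.
\end{itemize}
\end{corollary}

\begin{proof}
In the first item, the left side of~\eqref{imitation} below is at most $3\eta$. The second item is read off from Thm.~\ref{thm_Nash}.
\end{proof}

\section{Conclusion}
This study traced the symmetry of the equilibria of $m$-3MA to one fact: at every asymmetric profile, some player profits by copying the player it beats. This fact needs only that winning is better than being alone ($a>c$) and that a triple match is better than losing ($\epsilon>b$). Once symmetry is known, one quadratic function gives the classification for all parameters, including the degenerate ones. A natural next question is which matching games on longer cycles satisfy a similar inequality.

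\begin{thebibliography}{9}
\bibitem{faa} Y.~Fujimoto, K.~Ariu, and K.~Abe. Nash equilibrium and learning dynamics in three-player matching $m$-action games. arXiv:2402.10825, 2024. Extended abstract in \emph{AAMAS}, 2025.
\bibitem{hefti} A.~Hefti. Equilibria in symmetric games: Theory and applications. \emph{Theoretical Economics} 12:979--1002, 2017.
\bibitem{myerson} R.~B. Myerson. Dual reduction and elementary games. \emph{Games and Economic Behavior} 21:183--202, 1997.
\bibitem{nash} J.~Nash. Non-cooperative games. \emph{Annals of Mathematics} 54:286--295, 1951.
\bibitem{ni} H.~Nikaid\^o and K.~Isoda. Note on non-cooperative convex games. \emph{Pacific Journal of Mathematics} 5:807--815, 1955.
\bibitem{plan} A.~Plan. Symmetry in $n$-player games. \emph{Journal of Economic Theory} 207:105549, 2023.
\bibitem{viossat} Y.~Viossat. Properties and applications of dual reduction. arXiv:0803.2091, 2008.
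\end{thebibliography}

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Theorem~\ref{thm_Nash}}
Symmetry comes from the following lemma, proved in Appendix~\ref{proof_lem}.

\begin{lemma}[Total gain from imitation]\label{lem_Imitation}
For all $\bs{x},\bs{y},\bs{z}\in\Delta^{m-1}$,
\begin{align}
  \cyc\bigl\{u(\bs{y},\bs{y},\bs{z})-u(\bs{x},\bs{y},\bs{z})\bigr\}
  \ \ge\ \frac{\mu}{2}\cyc\|\bs{x}-\bs{y}\|^2. \label{imitation}
\end{align}
\end{lemma}

Each term on the left is one player's gain from a unilateral deviation. At an equilibrium, all three terms are nonpositive, so $\bs{x}=\bs{y}=\bs{z}$.

Now let all three players use a strategy $\bs{x}$ with $n$ positive entries. By~\eqref{payoff}, action $i$ pays $f(x_i,x_i)=c+g(x_i)$, where
\[
  g(t):=t(\alpha t+\gamma\bar t).
\]
The profile is an equilibrium if and only if every action in use has the highest payoff. Since $g(0)=0$, this means that
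\begin{enumerate}
\item[(E1)] $g$ takes a common value $C$ on the positive entries of $\bs{x}$, and
\item[(E2)] $n=m$ or $C\ge0$.
\end{enumerate}
In row (i), $g\equiv0$ and every $\bs{x}$ qualifies. We treat rows (ii)--(v) together.

\paragraph{The positive entries are all equal:}
Here $\bs{x}\in\U_n$, and (E1) holds with
\[
  n^2C=\alpha+(n-1)\gamma.
\]
This number is negative in (ii), positive in (iv), and equal to $\gamma(n-r)$ in (iii) and (v). Hence (E2) selects exactly the sets $\U_n$ in the theorem.

\paragraph{The positive entries are not all equal:}
Any two unequal positive entries $s,t$ satisfy $0<s+t\le1$ and
\[
  \frac{g(s)-g(t)}{s-t}=\alpha(s+t)+\gamma(1-s-t).
\]
This number is negative in (ii) and positive in (iv), so (E1) fails in those rows. In (iii) and (v), it equals $\gamma\{1-r(s+t)\}$, so (E1) says that any two unequal positive entries add up to $1/r$. Three distinct values cannot do this, so (E1) is equivalent to $\bs{x}\in\D_n$. Then $C=\gamma s(1-rs)=\gamma rst$ has the sign of $\gamma$. Hence (E2) selects only $\D_m$ in (iii), and every $\D_n$ in (v). \qed

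\subsection{Proof of Lemma~\ref{lem_Imitation}}\label{proof_lem}
By~\eqref{payoff}, the left side of~\eqref{imitation} is $\sum_i\cyc(y_i-x_i)f(y_i,z_i)$. We bound the term of each action, writing $x,y,z\in[0,1]$ for $x_i,y_i,z_i$. The AM--GM inequality for $x^2y$, $y^2z$, and $z^2x$ gives
\[
  S:=\cyc(y-x)yz=x^2y+y^2z+z^2x-3xyz\ge0.
\]
The same inequality at $(\bar x,\bar y,\bar z)$ gives
\[
  S':=\cyc(\bar y-\bar x)\bar y\bar z=-\cyc(y-x)\bar y\bar z\ge0.
\]
Next, we have the two identities
\begin{align*}
  f(y,z)&=(\epsilon-b)\,yz-(a-c)\,\bar y\bar z+(bz+a\bar z),\\
  y&=yz-\bar y\bar z+\bar z.
\end{align*}
Multiply each by $y-x$ and sum cyclically. The last term of each identity is affine in $z$, so it drops out because $\cyc(y-x)=\cyc(y-x)z=0$. Therefore
\[
  \cyc(y-x)f(y,z)=(\epsilon-b)S+(a-c)S'
  \ \ge\ \mu(S+S')=\mu\cyc(y-x)y=\frac{\mu}{2}\cyc(x-y)^2.
\]
Summing over the actions proves~\eqref{imitation}. \qed

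\end{document}
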